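# Noise Limits of Data-Driven Cascade Stabilisation: Static Gains versus Controllers with Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this article we determine how accurate data must be for a cascade of $N$ discrete-time linear subsystems to be stabilised. We consider norm-bounded noise and well-conditioned local data, and we require one linear time-invariant state feedback to stabilise every cascade consistent with the data. We first classify the cascades of identical subsystems that are stabilisable for every $N$. The tolerable noise level is bounded away from zero if the subsystem is stable, and exponentially small in $N$ if its spectral radius exceeds one. If the spectral radius is one, every static gain, forwarding included, tolerates at most $e^{-c\sqrt N}$, whereas some dynamic controller tolerates $N^{-C}$. We then obtain sharp rates for single-input cascades of possibly different subsystems, each with one integrator and otherwise stable dynamics, under uniform bounds and a non-resonance condition. The static tolerance is $e^{-\frac\pi2\sqrt N}$ up to polynomial factors, and the dynamic tolerance is $N^{-2}$ up to a factor $\log^2N$. Both are attained by explicit designs. If the cascade structure is ignored, the tolerance of these cascades is exponentially small.

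**Index Terms:** Cascade systems, data-driven control, forwarding, fundamental limits, robust control.

## I. Introduction

The *cascade*
$$x_i(k+1)=A_ix_i(k)+B_ix_{i-1}(k),\qquad i=1,\dots,N, \tag{1}$$
with input $x_0=u$, is a basic model of a large system actuated at one end. It is classically stabilised by *forwarding*, which treats one subsystem at a time [2], [3].

Mao, Williams, Mylvaganam and Scarciotti [1] showed that forwarding can be performed directly from data, by solving a sequence of Sylvester equations. Their rank conditions call for a number of samples that is independent of $N$. Their noise analysis covers two subsystems, and in their two-subsystem experiment forwarding is about as robust as a design that ignores the structure.

A few samples are useful only if they need not be extremely precise. We therefore ask how fast the tolerable noise decreases with $N$, whether the cascade structure slows this decrease, and whether a static gain, such as the one produced by forwarding, is the right kind of controller.

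*Stabilisation from Noisy Data:* Conditions under which a gain stabilises all systems consistent with a data set are given in [4]–[6]. The noise tolerance of short experiments on unstructured systems is studied in [7]. The works [8], [9] exhibit systems for which learning a static gain requires exponentially many samples. The closest result on controller memory is [10]. It gives pairs of systems, including exponentially close pairs, that can be stabilised simultaneously by dynamic but not by static feedback, and it leaves the effect on data requirements open. Noisy data force one to stabilise a whole neighbourhood, and our separation holds for neighbourhoods. Finally, nonlinear dynamic feedback can stabilise any compact set of stabilisable systems [11]. Our limits concern linear time-invariant (LTI) controllers.

**Contributions.** The main results are as follows.

(I) We classify all cascades of identical subsystems $(A,B)$ that are stabilisable for every $N$, with no restriction on Jordan structure or on the rank of $B$. A polynomially small noise level can be tolerated by static feedback if and only if $\rho(A)<1$, and by dynamic feedback if and only if $\rho(A)\le1$ (Theorem 7).

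(II) For single-input cascades of integrating subsystems (Assumption 2), we show that the static tolerance is $e^{-\frac\pi2\sqrt N+O(\log N)}$. The constant $\pi/2$ does not depend on the subsystems. We give closed-loop eigenvalues that attain this rate (Theorem 12).

(III) For the same class, we construct a controller of order $N$ with tolerance $cN^{-2}$, and we show that this is optimal up to a factor of order $\log^2N$. We also show that ignoring the structure reduces the tolerance to at most $e^{-cN}$ (Theorem 12).

These results concern closed-loop stability. They do not bound transients or the amplification of disturbances during operation.

**Organisation.** Section II formulates the problem. Section III treats identical subsystems, and Section IV treats integrating subsystems. Section V concludes the article.

**Notation.** $\|\cdot\|$ is the spectral norm, $\rho(\cdot)$ the spectral radius, $\iota$ the imaginary unit, and $\operatorname{col}$ vertical concatenation. All $x_i\in\mathbb R^{n_i}$ satisfy $n_i\le n$, and $\|[A_i\ B_i]\|\le M$, with $M\ge2$. The positive constants $c$ and $C$ may change from line to line. They depend only on $(A,B)$ under Assumption 1, and only on $(n,M)$ otherwise. Throughout, $N$ is larger than such a constant. The *oscillation* of a real function is its maximum minus its minimum.

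## II. Preliminaries

In this section we reduce noise tolerance to a robustness radius. We then recall how robustness to real perturbations constrains closed-loop responses.

### A. Problem Formulation

Let $\theta=(A_i,B_i)_{i=1}^N$, and write (1) as $x(k+1)=\mathcal Ax(k)+\mathcal Bu(k)$. Define
$$G_i(z):=(zI-A_i)^{-1}B_i,\qquad F_j:=G_j\cdots G_1,\qquad F_0:=I.$$
A *dynamic controller* is a real, causal, finite-dimensional LTI system from $x$ to $u$. A *static gain* is the special case $u=Kx=\sum_jK_jx_j$. A controller *stabilises* a set of systems if all the closed-loop matrices are Schur.

Let $\mathbb B(\theta,\varepsilon)$ be the set of real cascades $\tilde\theta$ with $\|[\tilde A_i-A_i\ \ \tilde B_i-B_i]\|\le\varepsilon$ for all $i$. We define three tolerances.

- $\varepsilon_s$ is the supremum of the $\varepsilon$ for which a static gain stabilises $\mathbb B(\theta,\varepsilon)$.
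- $\varepsilon_d$ is the same supremum for dynamic controllers.
- $\varepsilon_m$, the *monolithic* tolerance, is the supremum of the $\varepsilon$ for which a dynamic controller stabilises all real pairs, cascades or not, with $\|[\tilde{\mathcal A}-\mathcal A\ \ \tilde{\mathcal B}-\mathcal B]\|\le\varepsilon$.

As in [1], let $X_{i,-}$ collect samples of $x_i$, and let $X_{i,+}$ collect their successors. With $D_i:=\operatorname{col}(X_{i,-},X_{i-1,-})$, we have $X_{i,+}=[A_i\ B_i]D_i+W_i$, where $W_i$ is the noise. Given a noise bound $\delta$, the consistent cascades form the set
$$\Sigma_\delta:=\{\tilde\theta:\ \|X_{i,+}-[\tilde A_i\ \tilde B_i]D_i\|\le\delta\ \text{ for all }i\}.$$
The data are *informative* [5] for a class of controllers if one controller of that class stabilises $\Sigma_\delta$. The cascade structure is the only prior knowledge encoded in $\Sigma_\delta$.

**Lemma 1.** *Suppose that $\sigma_-^2I\preceq D_iD_i^\top\preceq\sigma_+^2I$ for all $i$, with $\sigma_\pm>0$. Let $\varepsilon_*$ be $\varepsilon_s$ or $\varepsilon_d$, according to the class of controllers.*

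*(i) If $\|W_i\|\le\delta$ for all $i$ and $\delta<\sigma_-\varepsilon_*/2$, then the data are informative.*

*(ii) If $\|W_i\|\le\delta/2$ for all $i$ and $\delta>2\sigma_+\varepsilon_*$, then they are not.*

*Proof.* By the triangle inequality, $\Sigma_\delta\subset\mathbb B(\theta,2\delta/\sigma_-)$ in case (i), and $\mathbb B(\theta,\delta/(2\sigma_+))\subset\Sigma_\delta$ in case (ii). ∎

**Remark 1.** Thus $\varepsilon_*$ is the critical noise-to-signal ratio, up to the conditioning of the local data. If the state can be initialised and measured, $2n$ one-step experiments give $\sigma_-=\sigma_+=1$ for every $N$. In $n$ of them the even-indexed $x_i$ run through the unit vectors while the odd-indexed ones are zero, and in the other $n$ the roles are exchanged. The same lemma holds for $\varepsilon_m$, with the aggregated data matrices.

### B. Real Perturbations and Closed-loop Responses

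The next lemma is a form of the slit-domain argument used for gain margins in [12].

**Lemma 2.** *Let $\varrho,\tau>0$. Let $m$ be a real rational function, analytic on $\{|z|>\varrho\}\cup\{\infty\}$, such that $1-\nu m(z)\ne0$ there for all $\nu\in[-\tau,\tau]$. Then*
$$|m(z)|\le\frac{2|z|}{\tau(|z|-\varrho)}\quad(|z|>\varrho),\qquad |m(z)|\le\frac{3}{\tau\cos\arg(z-\varrho)}\quad(\operatorname{Re}z>\varrho).$$

*Proof.* The function $1-\tau^2m^2$ omits $(-\infty,0]$, so its principal square root $h$ has positive real part. Moreover $\tau|m|\le1+|h|$, and $0<h(x)\le1$ if $x$ is real or infinite. The Schwarz–Pick lemma gives $|h(z)|\le(1+d)/(1-d)$, where $d$ is the pseudo-hyperbolic distance from $z$ to $x$.

For the first bound take $x=\infty$, so that $d=\varrho/|z|$. For the second, work in the half-plane and take $x=\varrho+|z-\varrho|$. With $\varphi=|\arg(z-\varrho)|$, this gives $d=\tan(\varphi/2)$ and $(1+d)/(1-d)\le2/\cos\varphi$. ∎

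Adding $\nu$ to one entry of $[\mathcal A\ \mathcal B]$ multiplies the closed-loop characteristic polynomial by $1-\nu m(z)$. Here $m$ is the strictly proper closed-loop transfer function from a disturbance in the row of that entry to the signal in its column. Hence Lemma 2 bounds the response associated with each uncertain entry.

## III. Cascades of Identical Subsystems

In this section we classify the following cascades.

**Assumption 1.** $(A_i,B_i)=(A,B)$ for all $i$, with $A,B\in\mathbb R^{n\times n}$, and (1) is stabilisable for every $N$.

Only the true subsystems are identical, since those in $\mathbb B(\theta,\varepsilon)$ vary independently. Lemmas 3 and 4 do not require Assumption 1 and are used again in Section IV.

### A. A Limit for All LTI Controllers

A disturbance in the middle of the cascade excites half of the unstable modes, and the input cannot reach it for $N/2$ steps. The next result quantifies this conflict.

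**Lemma 3.** *Let $|\lambda|=1$ and $\mu,\varepsilon\in(0,1]$. Suppose that every $A_i$ has an eigenvalue on the ray $\lambda[1+\mu,\infty)$. If a dynamic controller stabilises $\mathbb B(\theta,\varepsilon)$, then $\varepsilon\mu\le Ce^{-N\sqrt\mu/(3n)}$.*

*Proof.* Let $j=\lfloor N/2\rfloor$, and let $T$ be the closed-loop transfer matrix from a disturbance at subsystem $j+1$ to $x_j$. Lemma 2, applied to the entries of $B_{j+1}$, gives $\|T\|\le C/(\varepsilon\mu)$ on $|z|\ge R:=1+\mu/2$. Let $S:=\det(I+TB_{j+1})$. Both $S$ and $1-S$ are bounded there by $(C/(\varepsilon\mu))^n$.

The function $S$ is the closed-loop characteristic polynomial with $B_{j+1}$ replaced by zero, divided by the original one. After this replacement, subsystems $j+1,\dots,N$ are autonomous. Hence $S$ has at least $N/2$ zeros on the ray, counted with multiplicity. On the other hand, the disturbance reaches $x_j$ only through $u$, so $T=O(z^{-j-1})$. Hence $1-S$ has at least $N/2$ zeros at infinity.

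The map $\xi=(z-\lambda R)/(z+\lambda R)$ sends $|z|>R$ onto the right half-plane, and sends all these zeros to points $\xi_i\in[\mu/9,1]$. At $\xi_*=\sqrt\mu/3$, each Blaschke factor satisfies
$$\frac{|\xi_*-\xi_i|}{\xi_*+\xi_i}\le\frac{1-\xi_*}{1+\xi_*}\le e^{-2\xi_*}.$$
At this point, therefore, $1\le|S|+|1-S|\le2(C/(\varepsilon\mu))^ne^{-N\sqrt\mu/3}$. ∎

### B. A Limit for Static Gains

For $0<\tau\le\mu\le N^{-2}$, consider the property
$$\rho(\tilde{\mathcal A}+\tilde{\mathcal B}K)<1-\mu\qquad\text{for all }\tilde\theta\in\mathbb B(\theta,\tau), \tag{2}$$
and set $L:=\log(1/\tau)\ge2\log N$. If $K$ stabilises $\mathbb B(\theta,4M\mu)$, then (2) holds with $\tau=\mu$, because $\tilde\theta/(1-\mu)$ lies in that ball.

The return difference is
$$f(z):=\det\Big(I-\sum_jK_jF_j(z)\Big)=\frac{\det(zI-\mathcal A-\mathcal BK)}{\det(zI-\mathcal A)}.$$
Given $|\lambda|=1$, write $z=\lambda(1+s)$ and let $\alpha:=\pi/2-1/N$. For $r>\mu/2$, let $\Gamma_r$ be the arc $|s|=r$, $|\arg s|\le\alpha$. Let $\Gamma_{\mu/2}$ be the full circle $|s|=\mu/2$. Denote by $\Omega(r)$ the oscillation of $\log|f|$ on $\Gamma_r$.

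The next inequality is in the spirit of the integral formulas of Carleman and Bode; see [13] for a different such relation on strings. It shows that a pole of high order forces $\Omega$ to be large.

**Lemma 4.** *Suppose that every $A_i$ has spectral radius one, has $\lambda$ as an eigenvalue, and has no other eigenvalue within distance $\mu$ of $\lambda$. If (2) holds, then*
$$-CL\le\log|f(z)|\le\frac{CL}{|z|-1}\qquad(1<|z|\le2), \tag{3}$$
*and, for every $\bar r\in[2\mu,1]$,*
$$N\le\frac2{\alpha^2}\int_{\mu/2}^{\bar r}\Omega(r)\frac{dr}r+C\,\Omega(\mu/2)+\frac{CL}{\bar r^2}. \tag{4}$$

*Proof.* We have $1/f=\det(I+K(zI-\mathcal A-\mathcal BK)^{-1}\mathcal B)$. Lemma 2, applied to the entries of $B_1$ with $\varrho=1-\mu$, gives $|1/f|\le(C/(\tau\mu))^n$ on $|z|>1$. Thus $\log|f|+CL$ is positive and harmonic there, with value $CL$ at infinity. Harnack's inequality gives (3).

Let $h(t,\varphi)$ be the value of $\log|f|$ at $s=e^{-t+\iota\varphi}$, and set
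$$V(t):=\frac1{\alpha^2}\int_{-\alpha}^{\alpha}(\alpha-|\varphi|)\,h(t,\varphi)\,d\varphi .$$
Since $h_{tt}=-h_{\varphi\varphi}$, two integrations by parts give
$$\alpha^2V''(t)=2h(t,0)-h(t,\alpha)-h(t,-\alpha).$$
For $r=e^{-t}\ge\mu/2$, the right-hand side is at most $2\Omega(r)$.

On $|s|\le\mu/2$, the function $f$ has no zeros and a single pole, at $s=0$, of order $N'\ge N$. Hence $\log|s^{N'}f|$ is harmonic on this disc. By the maximum principle and the interior gradient estimate, its oscillation on $|s|=r<\mu/2$ is at most $C\Omega(\mu/2)r/\mu$. The integral of $V''$ over these radii is therefore at most $C\Omega(\mu/2)$. Also, $V'(t)\to N'$ as $t\to\infty$.

Finally, $|z|-1\ge r^2/3$ on $\Gamma_r$ for $\mu/2<r\le1$. By (3), $|V|\le CL/\bar r^2$ for $\bar r/e\le r\le\bar r$. By the mean value theorem, $V'\le CL/\bar r^2$ at some point of this range. Integrating $V''$ from that point to infinity proves (4). ∎

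We now show that robustness forces $\Omega$ to be small. The reason is that moving along $\Gamma_r$ has the same effect as changing coordinates in each subsystem.

**Lemma 5.** *Suppose that Assumption 1 holds and $\rho(A)=1$. Then (2) implies $N\le C\log(1/\tau)\log(1/\mu)$.*

*Proof.* Let $\lambda$ be an eigenvalue of $A$ on the unit circle, and let $G=(zI-A)^{-1}B$. The field of convergent Puiseux series in $s$ is algebraically closed. Hence $G=UJU^{-1}$, with $J$ in Jordan form, where $U^{\pm1}$ and $J$ are meromorphic in $s^{1/q}$ near zero for some integer $q$.

Fix $z,z'\in\Gamma_r$ with $\mu/2\le r\le c$, together with a determination of $s^{1/q}$ at each. Every eigenvalue $g\not\equiv0$ of $G$ satisfies $|g(z')/g(z)|\le e^{Cr^{1/q}}$ and $|g|^{\pm1}\le r^{-C}$. For $0\le j\le N$ we can therefore write $J(z')^j=Z_jJ(z)^j$, where $Z_j$ is block diagonal, equals the identity on the nilpotent blocks, and has norm at most $(N/r)^Ce^{CNr^{1/q}}$. With $E_j:=U(z')Z_jU(z)^{-1}$ we obtain
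$$G(z')^j=E_jG(z)^jE_0^{-1},\qquad \|E_j\|,\ \|E_0^{-1}\|\le(N/r)^Ce^{CNr^{1/q}}. \tag{5}$$
Consequently $f(z')=\mathcal F(E,z)/\det E_0$, where
$$\mathcal F(E,z):=\det\Big(E_0-\sum_jK_jE_jG(z)^j\Big).$$

Regard $\mathcal F$ as a polynomial in the entries of the matrices $E_j-I$. It has total degree at most $n$ and constant term $f(z)$. It is affine in each entry, since each entry multiplies a matrix of rank at most one. We now bound its coefficients.

Suppose that these entries are real and of size at most $c\tau$. The cascade $(E_jAE_j^{-1},E_jBE_{j-1}^{-1})_j$ then lies in $\mathbb B(\theta,\tau)$. It has the same open-loop eigenvalues as $\theta$, and its return difference is $\mathcal F(E,\cdot)/\det E_0$. By (2), the quotient of two such functions $\mathcal F(E,\cdot)$ has no zeros or poles on $\{|z|>1-\mu\}\cup\{\infty\}$. If the two choices of $E$ differ by $\nu$ in one entry, the quotient has the form $1-\nu m(z)$. By Lemma 2, changing one entry from $0$ to $c\tau$ multiplies $|\mathcal F|$ on $\Gamma_r$ by at most $C/\mu$.

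Hence $|\mathcal F|\le(C/\mu)^n|f(z)|$ whenever at most $n$ entries equal $c\tau$ and the others vanish. Taking finite differences, every coefficient is at most $(C/(\tau\mu))^n|f(z)|$. There are at most $(CN)^n$ monomials, so (5) gives
$$\Omega(r)\le CL+CNr^{1/q}.$$
Now (4) yields $N\le CL\log(1/\mu)+CN\bar r^{1/q}+CL/\bar r^2$. The claim follows by choosing the constant $\bar r$ so that the middle term is at most $N/2$. ∎

### C. A Dynamic Controller with Polynomial Tolerance

Near an eigenvalue on the unit circle, a subsystem may transmit signals along several channels with different gains. Along the cascade, the ratios of these gains become exponentially large. The design below assigns the channels to separate frequency bands. We use the system level parametrisation [14] and a frequency-dependent diagonal scaling, as in [15].

**Lemma 6.** *Suppose that Assumption 1 holds and $\rho(A)=1$. Then $\varepsilon_d\ge N^{-C}$.*

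*Proof.* Let $\Lambda$ be the set of eigenvalues of $A$ on the unit circle. For $\lambda\in\Lambda$ let $s_\lambda:=1-\lambda/z$. On $|z|\ge1$ we have $\operatorname{Re}s_\lambda\ge0$ and $|s_\lambda|\le2$. When $\lambda$ is fixed we omit it from the notation.

*(Step 1: non-resonance).* We claim that $\det(\lambda I-A-\zeta B)$ is not identically zero in $\zeta$. Otherwise, there is a nonzero polynomial row $\sum_{i=0}^pw_i\zeta^i$ that annihilates $\lambda I-A-\zeta B$. This means that
$$w_0(\lambda I-A)=0,\qquad w_i(\lambda I-A)=w_{i-1}B,\qquad w_pB=0.$$
For $N=p+1$, the row $[w_p\ \cdots\ w_0]$ then annihilates $[\lambda I-\mathcal A\ \ \mathcal B]$, contradicting stabilisability.

*(Step 2: local responses).* Consider the roots $\zeta_i(z)$ of $\det(zI-A-\zeta B)$ that tend to zero as $z\to\lambda$. There are at most $n$, and they are nonzero for small $s\ne0$. By Step 1 and Puiseux's theorem,
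$$|\zeta_i|=c_i|s|^{e_i}\big(1+O(|s|^{1/n})\big),\qquad c_i,e_i>0.$$
Let $\gamma_1<\dots<\gamma_k$ be the distinct functions $c_i|s|^{e_i}$, ordered for small $|s|$, and group the roots accordingly. The ratios $\gamma_{a+1}/\gamma_a$ are bounded away from one. By Weierstrass preparation, there is a constant $\bar\gamma\in(0,1)$ such that the determinant has modulus at least $c\prod_i|\zeta-\zeta_i|$ for $|\zeta|\le\bar\gamma$ and $|s|\le c$.

For $0\le a\le k$ and $|l|\le N$, define
$$\Psi^a_l(z):=\frac1{2\pi\iota}\oint(zI-A-\zeta B)^{-1}\zeta^{-l-1}\,d\zeta,$$
over a circle centred at zero that encloses exactly the first $a$ groups. These functions are analytic on $0<|s|\le c$. Choosing circles at a fixed relative distance from the roots gives $\|\Psi_l^a\|\le|s|^{-CN}$. Comparing Laurent coefficients in $\zeta$ gives
$$(zI-A)\Psi^a_l-B\Psi^a_{l-1}=\delta_{l0}I, \tag{6}$$
where $\delta_{l0}$ is the Kronecker symbol. Thus $E^a_l:=\Psi_l^a-\Psi_l^{a-1}$ satisfies $E_l^a=G^{l+N}E^a_{-N}$.

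The sequence $\Psi^0$ is the open-loop response. It equals $G^l(zI-A)^{-1}$ for $l\ge0$ and zero for $l<0$, and we use this formula for all $z$. Integrating over $|\zeta|=\bar\gamma$ gives
$$\|\Psi^k_l\|\le C\bar\gamma^{-l}. \tag{7}$$
Let $r_0:=N^{-2n}$. For $|s|\le r_0$, the circles $|\zeta|=(1\mp1/N)\gamma_a$ can be used for $\Psi^{a-1}$ and $\Psi^a$, respectively. They are at distance at least $c\gamma_a/N$ from all roots. Hence
$$\|\Psi^{a-1}_l\|,\ \|\Psi^a_l\|\le C(N/\gamma_a)^n\gamma_a^{-l},\qquad1\le a\le k. \tag{8}$$

*(Step 3: approximants and filters).* Let $m=\kappa N$, where the positive integer $\kappa$ is chosen below. The constants $C$ do not depend on $\kappa$. Set $\pi_\lambda:=z^{-1}\prod_{\lambda'\ne\lambda}s_{\lambda'}$.

Expand $\pi_\lambda^{-m}E^a_{-N}$ in a Laurent series in $s$, keep the powers below $m$, and multiply by $\pi_\lambda^m$. Call the result $Q_{\lambda,a}$. It is rational and strictly proper, with poles only at $0$ and $\lambda$. The pole at $\lambda$ has order at most $CN$. Cauchy's estimates on a fixed circle give
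$$\|Q_{\lambda,a}\|\le C^m|\pi_\lambda|^m|s|^{-CN}\quad(|z|\ge1),\qquad \|Q_{\lambda,a}-E^a_{-N}\|\le(C|s|)^m\quad(|s|\le r_0). \tag{9}$$

Let $r_a:=r_{a-1}^8$, and define
$$h_1:=\Big(\frac{s}{s+r_{a-1}^4}\Big)^m,\qquad h_2:=\Big(\frac{r_{a-1}^2}{s+r_{a-1}^2}\Big)^m,\qquad t_{a}:=\frac{h_2(1-h_1)}{1-(1-h_1)(1-h_2)}.$$
On $\operatorname{Re}s\ge0$ we have $|h_1|,|h_2|\le1$, $|1-h_1|\le mr_{a-1}^4/|s|$ and $|1-h_2|\le m|s|/r_{a-1}^2$. The denominator of $t_a$ therefore has modulus at least $1-m^2r_0^2\ge1/2$. Since $1-t_a$ is $h_1$ divided by this denominator,
$$|t_a|\le4,\qquad |t_a|\le4r_{a-1}^m\quad(|s|\ge r_{a-1}),\qquad |1-t_a|\le2|s|^{m/2}\quad(|s|\le r_a). \tag{10}$$

Finally, for $|l|\le N$, set
$$\Phi_l:=\Psi^0_l+G^{l+N}\sum_{\lambda\in\Lambda}\sum_{a\ge1}t_a(s_\lambda)\,Q_{\lambda,a}.$$
These matrices are rational and strictly proper, and they satisfy (6) for $l>-N$. They are real, because conjugate eigenvalues contribute conjugate terms.

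*(Step 4: a weighted bound).* Let $\omega(z):=\min\{r_0,\min_\lambda|s_\lambda|\}$. We show that for every $z\notin\Lambda$ with $|z|\ge1$ there is a weight $g\in[\omega^C,1]$ such that
$$\|\Phi_l(z)\|\le N^Cg^{-l},\qquad|l|\le N. \tag{11}$$
Call a term *negligible* if its norm is at most $\omega^{m/2-CN}$. For a large enough constant $\kappa$, such a term is at most $g^N\le g^{-l}$. Note that $\|G^{l+N}\|\le\omega^{-CN}$, and that $C^m\le\omega^{-N}$ for large $N$.

If $|s_\lambda|\ge r_0$ for all $\lambda$, then $\Phi_l-\Psi_l^0$ is negligible by (9) and (10). Thus (11) holds with $g=1/(1+\|G\|)$.

Suppose instead that $|s_\lambda|<r_0$ for some $\lambda$. The terms with $\lambda'\ne\lambda$ are negligible, because $\pi_{\lambda'}$ contains the factor $s_\lambda$. By (9), $\Phi_l$ equals $\Psi^0_l+\sum_at_aE^a_l$ up to a negligible term. There are two cases.

- If $r_a\le|s|\le r_{a-1}$ with $1\le a\le k$, then (10) allows us to replace $t_b$ by $1$ for $b<a$, and by $0$ for $b>a$. What remains is $(1-t_a)\Psi_l^{a-1}+t_a\Psi^a_l$. Since $\gamma_a\ge N^{-C}$ in this band, (8) gives (11) with $g=\gamma_a$.
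- If $|s|\le r_k$, then all $t_b$ can be replaced by $1$. What remains is $\Psi_l^k$, and (7) gives (11) with $g=\bar\gamma$.

The last case shows that $\Phi_l$ has no pole at $\lambda$. Hence every $\Phi_l$ is stable, and (11) extends to $\Lambda$ with $g=\bar\gamma$.

*(Step 5: the controller).* Let $\Phi_x:=[\Phi_{i-j}]_{i,j=1}^N$ and $\Phi_u:=[\Phi_{-j}]_{j=1}^N$. By (6), $(zI-\mathcal A)\Phi_x-\mathcal B\Phi_u=I$. In particular, $z\Phi_x-I$ is strictly proper. Consider the controller
$$\hat w=x-(z\Phi_x-I)\hat w,\qquad u=z\Phi_u\hat w,$$
with stable realisations of the two filters.

For a cascade $\tilde\theta$, the closed-loop characteristic polynomial is the product of those of the filters and
$$\det\begin{bmatrix}zI-\tilde{\mathcal A}&-\tilde{\mathcal B}z\Phi_u\\-I&z\Phi_x\end{bmatrix}=z^{nN}\det(I-\Delta),$$
where $\Delta_{ij}=(\tilde A_i-A)\Phi_{i-j}+(\tilde B_i-B)\Phi_{i-j-1}$. Let $\tilde\theta\in\mathbb B(\theta,\varepsilon)$ and $|z|\ge1$. The matrix $\Delta$ is similar to $[g^{i-j}\Delta_{ij}]$, whose blocks have norm at most $2\varepsilon N^C$ by (11). Hence $\rho(\Delta)<1$ if $\varepsilon<N^{-C-1}/2$, and the closed loop is Schur. ∎

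### D. The Classification

We are ready to state the first main result.

**Theorem 7.** *Suppose that Assumption 1 holds. Then, for all sufficiently large $N$, the following hold.*

*(i) If $\rho(A)<1$, then $\varepsilon_d\ge\varepsilon_s\ge c$.*

*(ii) If $\rho(A)=1$, then $\varepsilon_s\le e^{-c\sqrt N}$ and $N^{-C}\le\varepsilon_d\le CN^{-2}\log^2N$.*

*(iii) If $\rho(A)>1$, then $\varepsilon_s\le\varepsilon_d\le e^{-cN}$.*

*Proof.* For (i), take $K=0$ and note that $\tilde{\mathcal A}$ is block triangular. Claim (iii) follows from Lemma 3 with $\mu=\min\{1,\rho(A)-1\}$.

Consider (ii). If $\mu\le N^{-2}$ and $4M\mu<\varepsilon_s$, then Lemma 5 with $\tau=\mu$ gives $\log(1/\mu)\ge c\sqrt N$. This proves the bound on $\varepsilon_s$. The lower bound on $\varepsilon_d$ is Lemma 6.

For the upper bound, suppose that a controller stabilises $\mathbb B(\theta,\varepsilon)$ with $N^{-2}\le\varepsilon\le1$. It then stabilises $\mathbb B((1+\mu)\theta,\varepsilon/2)$ with $\mu=\varepsilon/(2M)$. Lemma 3 gives $\varepsilon^2\le Ce^{-cN\sqrt\varepsilon}$, and hence $N\sqrt\varepsilon\le C\log N$. ∎

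**Remark 2.** The numerical example of [1] alternates two subsystems, each with a real eigenvalue larger than one. By Lemma 3, its tolerance is exponentially small in $N$ for every LTI controller. With a bounded number of bounded samples, the number of correct digits in each sample must therefore grow at least linearly with $N$.

**Remark 3.** The controller of Lemma 6 is built from the true pair $(A,B)$. Together with Lemma 1, it proves that the data are informative, but it is not a formula in the data. The controllers of the next section can be computed from data.

## IV. Sharp Rates for Integrating Subsystems

In this section we consider cascades in which each subsystem contributes one integrator, as in classical forwarding. The subsystems may differ from one another.

### A. Problem Formulation

**Assumption 2.** The input is scalar. Each $A_i$ has a simple eigenvalue at $1$, and its other eigenvalues have modulus at most $1-1/M$. Let $v_i$ and $w_i$ be real right and left eigenvectors for the eigenvalue $1$, with $\|v_i\|=1$ and $w_i^\top v_i=1$, and let $v_0=1$. The numbers $b_i:=w_i^\top B_iv_{i-1}$ satisfy $|b_i|\ge1/M$.

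The last requirement is a uniform non-resonance condition. From now on, $s:=z-1$, $r:=|s|$ and $\beta_j:=b_1\cdots b_j$.

The admissible $A_i$ form a compact set, so perturbation theory applies uniformly. For $\tilde\theta\in\mathbb B(\theta,\varepsilon)$ with $\varepsilon\le c$, the matrix $\tilde A_i$ has a simple real eigenvalue $\tilde a_i=1+O(\varepsilon)$. The quantities $\tilde v_i,\tilde w_i,\tilde b_i$ are within $O(\varepsilon)$ of their nominal values. Moreover,
$$(zI-\tilde A_i)^{-1}=\frac{\tilde v_i\tilde w_i^\top}{z-\tilde a_i}+\tilde R_i(z),\qquad\tilde w_i^\top\tilde R_i=0.$$
Both $\tilde R_i$ and $\tilde H_i:=(z-\tilde a_i)\tilde G_i/\tilde b_i$ are analytic and bounded by $C$ on $|z|\ge1-1/(2M)$. We drop the tildes when $\varepsilon=0$.

**Lemma 8.** *Suppose that Assumption 2 holds and $\sigma:=r+\varepsilon\le c$. Then $\|\tilde H_k\cdots\tilde H_{j+1}\|\le Ce^{C\sigma(k-j)}$. Moreover, $\tilde H_j\cdots\tilde H_1=\tilde y_j(\tilde v_j+\tilde e_j)$, where the scalars $\tilde y_j:=\tilde w_j^\top\tilde H_j\cdots\tilde H_1$, with $\tilde y_0=1$, and the vectors $\tilde e_j$ satisfy*
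$$|\tilde y_j/\tilde y_{j-1}-1|\le C\sigma,\qquad\|\tilde e_j\|\le C\sigma.$$

*Proof.* We omit the tildes. We have $H_i=\Pi_i+O(\sigma)$, with $\Pi_i:=v_iw_i^\top B_i/b_i$. The products $\Pi_k\cdots\Pi_i=v_kw_i^\top B_i/b_i$ are bounded by $C$. In the expansion of $H_k\cdots H_{j+1}$, a term with $l$ factors $O(\sigma)$ thus has norm at most $C(C\sigma)^l$. Summing these terms proves the first claim.

For the second claim, start from $e_0=0$ and note that
$$\frac{y_j}{y_{j-1}}=1+\frac{w_j^\top B_je_{j-1}}{b_j},\qquad e_j=\frac{y_{j-1}}{y_j}\,\frac{z-a_j}{b_j}R_jB_j(v_{j-1}+e_{j-1}).$$
If $\|e_{j-1}\|$ is below a small constant, then $|y_j/y_{j-1}|\ge1/2$ and $\|e_j\|\le C\sigma$. For small $\sigma$, this is again below that constant. The claim follows by induction. ∎

### B. The Sharp Limit for Static Gains

**Lemma 9.** *Suppose that Assumption 2 holds. Then (2) with $\tau=\mu$ implies $L\ge\frac\pi2\sqrt N-C\log N$.*

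*Proof.* We estimate $\Omega$ precisely and apply Lemma 4 with $\lambda=1$. Let $z\in\Gamma_r$ with $\mu/2\le r\le\bar r$, where $\bar r$ is a small constant. By Lemma 8, there is a constant $C_1$ such that
$$c\,e^{-C_1rj}\le\frac{\|F_j\|\,r^j}{|\beta_j|}\le Ce^{C_1rj},\qquad\|F_{j-1}\|\le Cr\|F_j\|. \tag{12}$$
We take $C_1\bar r\le1$. Setting $k_j(r):=|K_jv_j|+r\|K_j\|$, Lemma 8 also gives $|K_jF_j|\le Ck_j(r)\|F_j\|$.

Let $P_j$ be the $j$-th block of the row $K(zI-\mathcal A)^{-1}$, and let $P_{N+1}=0$. The $j$-th diagonal block of the closed-loop resolvent is
$$T_j=(zI-A_j)^{-1}+F_jP_j/f.$$
Since $|\arg(z-1+\mu)|\le\alpha$, the second bound of Lemma 2 gives $\|T_j\|\le CN/\mu$. Hence $\|F_j\|\|P_j\|\le CN|f|/\mu$.

The identity $K_j=P_j(zI-A_j)-P_{j+1}B_{j+1}$ implies $k_j(r)\le Cr\|P_j\|+C\|P_{j+1}\|$. In addition, $T_1B_1=F_1/f$. Combining these facts with (12) yields
$$k_j(r)\|F_j\|\le\frac{CNr}\mu|f|,\qquad1\le\frac{CNr}\mu|f|. \tag{13}$$

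Define
$$\psi(t):=\log\Big(1+\sum_j|\beta_j|\,k_j(e^{-t})\,e^{jt}\Big).$$
This function is nonnegative and convex, with $0\le\psi'\le N$. For $t=\log(1/r)$, (12) and (13) give
$$\psi(t-C_1r)-\log\frac{CN^2r}\mu\ \le\ \log|f(z)|\ \le\ \psi(t+C_1r)+C. \tag{14}$$
Both bounds depend on $z$ only through $r$. Therefore
$$\Omega(r)\le\log\frac r\mu+C\log N+2C_1r\,\psi'(t+1).$$

For $r\le1/N$, the last term is at most $CNr$. For $r\ge1/N$, convexity, (14) and (3) give
$$\psi'(t+1)\le\psi(t+2)\le\log|f(1+re^{-3})|+CL\le CL/r,$$
so the last term is at most $CL$. It follows that $\Omega(\mu/2)\le C\log N$ and
$$\int_{\mu/2}^{\bar r}\Omega(r)\frac{dr}r\le\frac{L^2}2+CL\log N.$$
By (4), $\alpha^2N\le L^2+CL\log N\le(L+C\log N)^2$, which proves the claim. ∎

### C. A Static Gain Attaining the Limit

Define
$$\eta_k:=N^{-3}e^{-\frac\pi2(\sqrt N-\sqrt k)}\quad(0\le k\le N),\qquad p(z):=\prod_{k=1}^N(z-1+\eta_k).$$
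Separating time scales is classical in forwarding [2]. The square-root spacing is borrowed from rational approximation, where root-exponential rates go back to Newman [16] and this spacing is known as tapered clustering [17].

With $\ell:=[0\ \cdots\ 0\ \ w_N^\top]$, consider the real gain
$$K:=-\frac1{2\pi\iota}\oint\frac{p(\zeta)}{\beta_Ny_N(\zeta)}\,\ell\,(\zeta I-\mathcal A)^{-1}d\zeta, \tag{15}$$
where the contour is a small circle centred at $1$. This is Ackermann's formula restricted to the integrating modes.

**Lemma 10.** *Suppose that Assumption 2 holds. Then the gain (15) stabilises $\mathbb B(\theta,\varepsilon)$ with $\varepsilon=\eta_0/N^4=N^{-7}e^{-\frac\pi2\sqrt N}$.*

*Proof.* *(Step 1: the polynomial).* Let $\bar p(r):=\prod_{k=1}^N(r+\eta_k)$. We show that
$$\bar p(r)\le C\max\{1,r/\eta_0\}\,|p(z)|\qquad(|z|\ge1). \tag{16}$$
For $|z|\ge1$ we have $2\operatorname{Re}s\ge-r^2$, and so $|s+\eta_k|^2\ge(1-\eta_k)(r^2+\eta_k^2)$. Also, $\sum_{k\ge1}\eta_k\le N^{-2}$. With $x:=\log(r/\eta_0)$, it follows that
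$$\log\frac{\bar p(r)}{|p(z)|}\le C+\sum_{k=1}^Ng\Big(x-\frac\pi2\sqrt k\Big),\qquad g(t):=\log(1+e^{-|t|})-\tfrac12\log(1+e^{-2|t|}).$$
The function $g=\frac12\log(1+\operatorname{sech}t)$ is positive and unimodal, and decays exponentially. Expanding the logarithms gives $\int_{\mathbb R}g=2(\pi^2/12-\pi^2/48)=\pi^2/8$. By unimodality, the sum is at most
$$\max g+\int_0^\infty g\Big(x-\frac\pi2\sqrt y\Big)dy\le C+\frac8{\pi^2}\int_0^\infty g(x-t)\,t\,dt\le C+\max\{x,0\},$$
where we used $t\le\max\{x,0\}+|x-t|$. This proves (16).

*(Step 2: the nominal loop).* Let $z$ lie outside the contour. By the resolvent identity, $K(zI-\mathcal A)^{-1}$ is given by (15) with the extra factor $1/(z-\zeta)$ in the integrand. Since $\ell(\zeta I-\mathcal A)^{-1}\mathcal B=\beta_Ny_N(\zeta)/(\zeta-1)^N$, we obtain $f=p/s^N$.

By Lemma 8, on a contour of radius $\varrho\le1/N$, the $j$-th block of the integrand of (15) has norm at most $C\bar p(\varrho)\varrho^{j-N-1}/|\beta_j|$. Take first $\varrho=N^{-2}$, for which $\bar p(\varrho)\le e\varrho^N$, and then $\varrho=(1-1/N)r$. With $P_j$ as in Lemma 9, this gives
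$$\|K_j\|\le\frac{CN^{-2j}}{|\beta_j|},\qquad\|P_j(z)\|\le\frac{CN\bar p(r)\,r^{j-N-1}}{|\beta_j|}\quad(0<r\le1/N). \tag{17}$$

*(Step 3: the perturbed loop).* Let $\tilde\theta\in\mathbb B(\theta,\varepsilon)$ and $\tilde q:=\prod_i(z-\tilde a_i)$. The closed-loop characteristic polynomial is $\tilde q\tilde f$ times a Schur polynomial. It therefore suffices to show that $\tilde q\tilde f\ne0$ on $|z|\ge1$.

Suppose that $r\ge1/N$. Then $\tilde q\neq0$ and $\|\tilde F_j\|\le(CN)^j$. By (17), $|\tilde f-1|\le\sum_{j\ge1}(C/N)^j<1$.

Suppose that $\eta_0/N\le r\le1/N$. The resolvent identity gives
$$f-\tilde f=\sum_jP_j\big((\tilde A_j-A_j)\tilde F_j+(\tilde B_j-B_j)\tilde F_{j-1}\big).$$
Here $N\varepsilon/r\le N^{-2}$, so $|\tilde q/s^N-1|\le CN\varepsilon/r$. By Lemma 8, $\|\tilde F_j\|$ and $\|\tilde F_{j-1}\|$ are at most $C|\beta_j|r^{-j}$. Using (17), on the whole annulus,
$$|\tilde q\tilde f-p|\le CN^2\frac\varepsilon r\,\bar p(r). \tag{18}$$
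For $|z|\ge1$, (16) bounds the right-hand side by $(C/N)|p|<|p|$.

Suppose finally that $r\le\eta_0/N$. The function $\tilde q\tilde f-p$ is analytic on this disc. By (18) and the maximum principle, it is bounded by $(C/N)\bar p(\eta_0/N)$. On the other hand, $|p|\ge\prod_k(\eta_k-\eta_0/N)\ge c\,\bar p(\eta_0/N)$. Hence $\tilde q\tilde f\ne0$. ∎

**Remark 4.** For scalar subsystems, (15) is the forwarding gain of [1] obtained by assigning the eigenvalue $1-\eta_i$ at step $i$, because single-input eigenvalue assignment is unique. For such cascades, correctly tuned forwarding is thus optimal among static gains up to polynomial factors.

### D. An Explicit Dynamic Controller

For $\gamma,\eta>0$, consider the controller of order $N$
$$u=-\frac{D(s)-s^N}{\beta_N}\Big(\frac\gamma{s+\gamma}\Big)^Nw_N^\top x_N,\qquad D(s):=(s+\eta)^{N-1}(s+8N\eta). \tag{19}$$
It uses a single scalar measurement, taken at the last subsystem.

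**Lemma 11.** *Suppose that Assumption 2 holds. There are positive constants $\gamma,c_0,c$ such that (19), with $\eta=c_0N^{-2}$, stabilises $\mathbb B(\theta,cN^{-2})$.*

*Proof.* Let $\tilde\theta\in\mathbb B(\theta,\varepsilon)$, where $\varepsilon$ is a small constant multiple of $\eta$, so that $|\tilde a_i-1|\le\eta$. Set
$$\tilde Y:=\tilde H_N\cdots\tilde H_1,\qquad h:=\Big(\frac\gamma{s+\gamma}\Big)^N\frac{\tilde\beta_N}{\beta_N}\,w_N^\top\tilde Y.$$
The closed-loop characteristic polynomial is a Schur polynomial times
$$1+\frac{\tilde q-s^N}D+\Big(1-\frac{s^N}D\Big)(h-1). \tag{20}$$
The last two terms are analytic on $|z|\ge1$, including infinity. By the maximum principle, it suffices to bound each by $1/4$ on the unit circle. There, $|s+d|^2=(1-d)r^2+d^2$ for real $d$.

For $|d|\le\eta$, this gives $|s+d|^2/|s+\eta|^2\le(1+\eta)/(1-\eta)$. A product of $N-1$ ratios $|s+d|/|s+\eta|$ is thus at most $2$. Replacing the factors one at a time, we obtain
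$$\Big|\frac{\tilde q-s^N}D\Big|\le\frac{2N\eta}{|s+8N\eta|}\le\frac14,\qquad\Big|1-\frac{s^N}D\Big|\le C\min\Big\{1,\frac{N\eta}r\Big\}. \tag{21}$$

We next bound $h$. By Lemma 8, $\log\tilde y_N$ is analytic on a fixed disc around $s=0$, is real for real $s$, and is bounded by $CN(r+\varepsilon)$. By Cauchy's estimates it equals $O(1)+d_1s+O(Nr^2)$ on a smaller disc, with $d_1$ real and $|d_1|\le CN$. On the unit circle $\operatorname{Re}s=-r^2/2$, so $\|\tilde Y\|\le Ce^{C_2Nr^2}$ near $z=1$. After increasing $C_2$, this bound holds on the whole circle, because $\|\tilde Y\|\le C^N$.

Choose $\gamma\in(0,1/2)$ so that $1+(1-\gamma)r^2/\gamma^2\ge e^{2C_2r^2}$ for all $r\le2$. By convexity in $r^2$, it suffices to ensure this at $r=2$. Then $|h|\le C$ on the circle.

For $r\le1/N$, Lemma 8 gives $|h-1|\le CN(r+\eta)$. Since $|h|\le C$, the same bound holds for $r\ge1/N$. By (21), the last term of (20) is at most $CN^2\eta$, where $C$ does not depend on $c_0\le1$. This is at most $1/4$ for small $c_0$. ∎

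### E. Comparison of the Three Approaches

We are ready to state the second main result.

**Theorem 12.** *Suppose that Assumption 2 holds. Then, for all sufficiently large $N$, and with constants depending only on $n$ and $M$,*
$$\varepsilon_m\le e^{-cN},$$
$$N^{-7}e^{-\frac\pi2\sqrt N}\le\varepsilon_s\le N^Ce^{-\frac\pi2\sqrt N},$$
$$cN^{-2}\le\varepsilon_d\le CN^{-2}\log^2N.$$

*Proof.* The lower bounds are Lemmas 10 and 11. The upper bound on $\varepsilon_s$ follows from Lemma 9, applied to every $\mu\le N^{-2}$ with $4M\mu<\varepsilon_s$. The upper bound on $\varepsilon_d$ follows from Lemma 3 exactly as in Theorem 7.

It remains to bound $\varepsilon_m$. Suppose that a controller stabilises all pairs within $\varepsilon\le1$ of $(\mathcal A,\mathcal B)$. Let $S$ be the closed-loop transfer function from a disturbance added to $u$ to the resulting plant input. Then $S(\infty)=1$, and the response of $x_N$ to this disturbance is $F_NS$.

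Apply Lemma 2 to the entries of $B_1$ and of the $(1,N)$ block of $\mathcal A$, which is now uncertain. For any constant $d\in(0,1)$, both $|S|$ and $\|F_NS\|$ are at most $C/(d\varepsilon)$ on $|z|=1+d$. By Lemma 8, we can fix $d$ so small that $\|F_N\|\ge2^N$ for $0<r\le2d$. Thus $|S|\le C2^{-N}/\varepsilon$ on an arc of fixed length of this circle. Since $\log|S|$ is subharmonic, averaging over the circle gives
$$0=\log|S(\infty)|\le\log(C/\varepsilon)-cN,$$
which proves the claim. ∎

**Remark 5 (Design from Data).** Under the hypotheses on the data in Lemma 1, the estimates $[\hat A_i\ \hat B_i]=X_{i,+}D_i^\dagger$ are within $\delta/\sigma_-$ of every cascade in $\Sigma_\delta$. Suppose that the true cascade lies in $\Sigma_\delta$ and satisfies Assumption 2. Replace $\hat A_i$ by $\hat A_i-(\hat a_i-1)\hat v_i\hat w_i^\top$. For small $\delta/\sigma_-$, the resulting cascade satisfies Assumption 2 with $2M$ in place of $M$, and $\Sigma_\delta$ lies within $C\delta/\sigma_-$ of it. Evaluated on this cascade, (15) stabilises $\Sigma_\delta$ if $\delta/\sigma_-\le cN^{-7}e^{-\frac\pi2\sqrt N}$, and (19) does so if $\delta/\sigma_-\le cN^{-2}$.

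### F. An Illustrative Example

The gap between static and dynamic feedback becomes almost exponential when the subsystems are slightly unstable. Let $\theta$ be the scalar cascade $A_i=B_i=1$, which satisfies both assumptions. Let $\mu=N^{-3}$, and consider $\theta':=\theta/(1-\mu)$.

A gain that stabilises $\mathbb B(\theta',2\tau)$, with $\tau\le\mu$, satisfies (2) for $\theta$. Lemma 5 then gives $N\le C\log(1/\tau)\log N$. On the other hand, $\theta'$ is within $CN^{-3}$ of $\theta$, so Lemma 11 applies. Hence, for $\theta'$,
$$\varepsilon_s\le e^{-cN/\log N},\qquad\varepsilon_d\ge cN^{-2}.$$
With the two one-step experiments of Remark 1, a static gain requires at least of the order of $N/\log N$ correct digits in the data. The controller (19) requires $O(\log N)$.

## V. Conclusion

We have determined how the precision needed for data-driven stabilisation by LTI feedback grows with the length of a cascade. For identical subsystems, a polynomial signal-to-noise ratio suffices exactly when the spectral radius is at most one, and at spectral radius one it suffices only if the controller has memory. For single-input cascades of integrating subsystems, the monolithic, static and dynamic tolerances are, respectively, exponentially small, root-exponential with constant $\pi/2$, and of order $N^{-2}$ up to logarithmic factors. The sharp exponents for general subsystems, and the logarithmic gap in Theorem 12, remain open.

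## References

[1] J. Mao, E. Williams, T. Mylvaganam, and G. Scarciotti, "One equation to rule them all—Part I: Direct data-driven cascade stabilisation," arXiv:2508.17248, 2025.

[2] A. R. Teel, "Global stabilization and restricted tracking for multiple integrators with bounded controls," *Syst. Control Lett.*, vol. 18, 1992.

[3] F. Mazenc and L. Praly, "Adding integrations, saturated controls, and stabilization for feedforward systems," *IEEE Trans. Autom. Control*, vol. 41, 1996.

[4] C. De Persis and P. Tesi, "Formulas for data-driven control: Stabilization, optimality, and robustness," *IEEE Trans. Autom. Control*, vol. 65, 2020.

[5] H. J. van Waarde, J. Eising, H. L. Trentelman, and M. K. Camlibel, "Data informativity: A new perspective on data-driven analysis and control," *IEEE Trans. Autom. Control*, vol. 65, 2020.

[6] H. J. van Waarde, M. K. Camlibel, and M. Mesbahi, "From noisy data to feedback controllers: Nonconservative design via a matrix S-lemma," *IEEE Trans. Autom. Control*, vol. 67, 2022.

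[7] A. Peregudin and N. T. Dinh, "Minimal experiments for robust stabilization: Information, spectral geometry, and duration," arXiv:2610.02187, 2026.

[8] A. Tsiamis, I. Ziemann, M. Morari, N. Matni, and G. J. Pappas, "Learning to control linear systems can be hard," in *Proc. Conf. Learning Theory*, 2022.

[9] X. Zeng, Z. Liu, Z. Du, N. Ozay, and M. Sznaier, "On the hardness of learning to stabilize linear systems," in *Proc. IEEE Conf. Decision and Control*, 2023.

[10] X. Zeng, N. Ozay, and M. Sznaier, "Benefits of linear dynamic state feedback in co-stabilization," arXiv:2609.23692, 2026.

[11] A. Shakouri, M. Heidema, and H. J. van Waarde, "Robust stabilization of discrete-time linear systems requires nonlinear dynamic feedback," arXiv:2608.19010, 2026.

[12] P. P. Khargonekar and A. Tannenbaum, "Non-Euclidian metrics and the robust stabilization of systems with parameter uncertainty," *IEEE Trans. Autom. Control*, vol. 30, 1985.

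[13] R. Pates and K. Yamamoto, "Sensitivity function trade-offs for networks with a string topology," arXiv:1809.07230, 2018.

[14] J. Anderson, J. C. Doyle, S. H. Low, and N. Matni, "System level synthesis," *Annu. Rev. Control*, vol. 47, 2019.

[15] J. C. Doyle, "Analysis of feedback systems with structured uncertainties," *IEE Proc. D*, vol. 129, 1982.

[16] D. J. Newman, "Rational approximation to $|x|$," *Michigan Math. J.*, vol. 11, 1964.

[17] L. N. Trefethen, Y. Nakatsukasa, and J. A. C. Weideman, "Exponential node clustering at singularities for rational approximation, quadrature, and PDEs," *Numer. Math.*, vol. 147, 2021.
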